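# Horizon-independent constraint tightening in data-driven MPC for generic fast-sampled multi-input systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much the constraints of Model Predictive Control (MPC) must be tightened when the prediction model is learned from data. The standard tightenings either grow exponentially with the horizon or assume incremental stabilizability. We prove that both can be avoided for an open and dense set of control-affine systems with at least two inputs, provided the sampling is sufficiently fast and the constraint sets are compact, convex and semialgebraic. For every continuous surrogate with sufficiently small uniform and proportional error, a tightening of the state and input constraints that is linear in the error yields recursive feasibility and exponential stability, for all horizons above a fixed minimum. The closed-loop cost is near-optimal, up to a constraint back-off of the order of the error and a fixed loss of horizon. The result covers systems that admit no tube narrower than the square root of the error. It fails on an open set of single-input systems. The constants are obtained by compactness and are not explicit.

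## I. Introduction

MPC with a learned model can stabilize an equilibrium exactly if the model error is proportional to the distance from that equilibrium. This is known with and without terminal conditions [1]–[3], and kernel Extended Dynamic Mode Decomposition (kEDMD) produces models with such errors [2]. Without state constraints, the tolerated error can be chosen independently of the horizon [4].

State constraints change the picture, since nominal MPC may then have no robustness at all [5]. Schimperna, Bold, Köhler, Worthmann and Magni [1] use the tightening of [6], which removes a margin $\eta\sum_{i<k}\bar L^i$ at prediction step $k$. Here $\eta$ bounds the model error and $\bar L$ is a Lipschitz constant. For $\bar L>1$, the horizon is thereby limited to $O(\log(1/\eta))$. They identify this growth as the main weakness of their scheme.

The established remedy is to assume that every trajectory can be tracked exponentially with proportionate control effort. This assumption appears as incremental stabilizability in [7], [8], and as a contraction metric in the recent Koopman MPC of [9]. It gives a tube of width $O(\eta)$ around each prediction. However, one admissible trajectory with an unstable uncontrollable linearization violates it, and such a trajectory can persist under all small perturbations of the system.

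In this paper, we show that generic multi-input systems admit a tightening of order $\eta$, uniformly in the horizon, without this assumption. We consider sufficiently fast discretizations of control-affine systems with compact, convex, semialgebraic constraints, and prove the following.

1. Under a nondegeneracy condition, and for small model errors, a tightening of order $\eta$ that is constant after $K$ steps ensures recursive feasibility and exponential stability for every horizon $N\ge K$. The feasible set contains every state that the *true* system can steer to the origin in $N-K$ steps with a back-off of order $\eta$ (Theorem 1).
2. With at least two inputs, these conclusions hold on an open and dense set of systems (Theorem 2).
3. They hold on an open set of systems that are not incrementally stabilizable, and for which every tube around a certain equilibrium has width at least of order $\sqrt\eta$ (Theorem 3).
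4. On an open set of single-input systems, the logarithmic limit on the horizon cannot be removed, even by a fixed tightening much larger than $\eta$ (Theorem 4).

Directions that the linearization cannot control are corrected by oscillating two inputs. Such a correction has amplitude $\sqrt\eta$. For a generic system, it can be placed where no constraint is close to active, and arranged to have no first-order effect on the cost. It therefore consumes only $O(\eta)$ of margin and cost.

Several ingredients come from earlier work. Tightenings that become constant after a deadbeat correction are standard for linear systems [10]. The generic absence of nontrivial singular trajectories satisfying the Goh condition is due to Agrachev and Gauthier [11] in the driftless case, and to Chitour, Jean and Trélat [12] for control-affine systems. We need a version that also excludes contact with the constraints and covers stationary trajectories, and prove it directly. Second-order openness of endpoint maps [13, Ch. 20] and steering by sinusoids [14] are classical. Rotating controls are used to restore state constraints in [15], and the robustness of reachability under sampling is studied in [16]. The main new step here is a correction that is uniform over all constrained trajectories and all continuous surrogates, with linear loss in margin and cost (Lemma 1).

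Section II describes the setup. Section III states the main results and analyzes the closed loop. Sections IV and V prove the correction lemma and genericity. Section VI treats kEDMD, Section VII gives examples, and Section VIII concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathcal B_r(x)$ is the closed ball, $\mathcal B_r=\mathcal B_r(0)$, and $[a:b]$ is the set of integers in $[a,b]$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. The unit vectors are $e_i$. We write $z=(x,u)$ and $[g_i,g_l]=Dg_l\,g_i-Dg_i\,g_l$.

## II. Setup and MPC with terminal conditions

Let $n\ge2$. Let $\mathbb S\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ be compact, convex, semialgebraic neighborhoods of the origin, for instance polytopes or ellipsoids. Set
$$\mathcal Z=\mathbb S\times\mathbb U,\qquad \mathcal Z_\sigma=(\mathbb S\ominus\mathcal B_\sigma)\times(\mathbb U\ominus\mathcal B_\sigma),\qquad \mathbb U'=\mathbb U\oplus\mathcal B_1 .$$
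The stage cost is $\ell(z)=x^\top Qx+u^\top Ru$ with positive definite $Q$ and $R$. Both $\mathcal Z$ and $\ell$ are fixed.

The plant is a discretization of
$$\dot x=F_g(x,u):=g_0(x)+G(x)u,\qquad G=[g_1\mid\cdots\mid g_m]. \tag{1}$$
The tuple $g=(g_0,\dots,g_m)$ belongs to the Banach space $\mathcal G$ of $C^4$ vector fields on $\mathbb R^n$ that are bounded together with their derivatives up to order four and satisfy $g_0(0)=0$. Polynomial vector fields are understood to be cut off far from $\mathbb S$.

**Definition 1.** A map $f(x,u)=x+hF(x,u)$ with $f(0,0)=0$ is a *$\rho$-discretization* of $g$ if $0<h\le\rho$ and $\|F-F_g\|_{C^3(\mathbb R^n\times\mathbb U')}\le\rho$. We set $K:=\lfloor1/h\rfloor$.

The Euler discretization has $F=F_g$. The exact zero-order-hold discretization has $F-F_g=O(h)$ in $C^3$. Hence, for every $g'$ close enough to $g$ and all small $h$, both discretizations of $g'$ are $\rho$-discretizations of $g$.

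The plant $x^+=f(x,u)$ is unknown, and predictions use a surrogate $f^\varepsilon$.

**Assumption 1.** The map $f^\varepsilon:\mathcal Z\to\mathbb R^n$ is continuous and, for some $\eta^\varepsilon\in(0,\varepsilon]$,
$$\|f(z)-f^\varepsilon(z)\|\le\min\{\varepsilon\|z\|,\eta^\varepsilon\}\qquad\forall z\in\mathcal Z .$$

This is the error bound of [1]. No Lipschitz constant of the surrogate is required.

**Definition 2.** Fix $\delta>0$. A sequence $(u_k)_{k=0}^{N-1}$ is *admissible* for $\hat x$ if the trajectory $x_0=\hat x$, $x_{k+1}=f^\varepsilon(z_k)$ satisfies
$$z_k\in\mathcal Z_{\delta\min\{k,K\}}\quad\forall k\in[0:N-1],\qquad x_N\in\mathbb X_{\rm f}. \tag{2}$$
The set of states with an admissible sequence is denoted by $\mathbb X_N$.

**Algorithm 1.** At each time step:

1. Measure the state $\hat x$.
2. Minimize $\sum_{k=0}^{N-1}\ell(z_k)+V_{\rm f}(x_N)$ over the admissible sequences. Denote the minimum by $V_N(\hat x)$.
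3. Apply the first input $\mu_N(\hat x)$ of a minimizer to the plant.

**Assumption 2.** The set $\mathbb X_{\rm f}$ is compact and contains $0$. The function $V_{\rm f}:\mathbb X_{\rm f}\to[0,\infty)$ is continuous with $V_{\rm f}(0)=0$. For each $x\in\mathbb X_{\rm f}$ there is an input $\mu(x)$ such that $z=(x,\mu(x))$ satisfies
$$z\in\mathcal Z_{K\delta},\qquad f^\varepsilon(z)\in\mathbb X_{\rm f},\qquad V_{\rm f}(f^\varepsilon(z))\le V_{\rm f}(x)-\ell(z).$$

These conditions are purely nominal. The choice $\mathbb X_{\rm f}=\{0\}$ satisfies them whenever $0\in\mathcal Z_{K\delta}$. Minimizers in Algorithm 1 exist by continuity and compactness.

## III. Recursive feasibility & exponential stability

The trajectories of (1) with uncontrollable linearization are described by an adjoint equation. A *singular extremal* on an interval consists of Lipschitz functions $x,\lambda$ and a measurable function $u$, with $\lambda(t)$ a nonzero row vector, such that almost everywhere $(x,u)\in\mathcal Z$ and
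$$\dot x=F_g(x,u),\qquad\dot\lambda=-\lambda\,\partial_xF_g(x,u),\qquad\lambda G(x)=0. \tag{3}$$

**Definition 3.** A tuple $g\in\mathcal G$ is *nondegenerate* if:

- **(N1)** The pair $(Dg_0(0),G(0))$ is controllable.
- **(N2)** Along every singular extremal, for almost every $t$, we have $z(t)\in\operatorname{int}\mathcal Z$ and $\lambda(t)[g_i,g_l](x(t))\ne0$ for some $i,l\in[1:m]$.

Singular extremals are thus allowed to exist and to be unstable.

As a benchmark, let $W^\sigma_M(\hat x)$ be the least cost $\sum_{k<M}\ell(z_k)$ of a trajectory of the true plant with $x_0=\hat x$, $z_k\in\mathcal Z_\sigma$ and $x_M=0$. If there is no such trajectory, set $W^\sigma_M(\hat x)=\infty$.

**Theorem 1.** Let $g$ be nondegenerate. There is $\rho>0$ such that, for every $\rho$-discretization $f$ of $g$, there are $C,\varepsilon_0,\delta_0>0$ with $C\varepsilon_0\le\min\{\frac12,\delta_0\}$ and the following property. Let Assumptions 1 and 2 hold with
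$$\varepsilon\le\varepsilon_0,\qquad C\eta^\varepsilon\le\delta\le\delta_0 .$$
Then, for every $N\ge K$:

1. If $\hat x\in\mathbb X_N$, then $(\hat x,\mu_N(\hat x))\in\mathcal Z$ and $x^+:=f(\hat x,\mu_N(\hat x))\in\mathbb X_N$.
2. The origin is exponentially stable for the closed loop on $\mathbb X_N$, and
$$V_N(x^+)\le V_N(\hat x)-(1-C\varepsilon)\,\ell(\hat x,\mu_N(\hat x)). \tag{4}$$
3. Let $\sigma=(K+1)\delta$. If $W^\sigma_{N-K}(\hat x)<\infty$, then $\hat x\in\mathbb X_N$, and the infinite-horizon closed-loop cost from $\hat x$ is at most $(1+C\varepsilon)W^\sigma_{N-K}(\hat x)$.

The constants $C,\varepsilon_0,\delta_0$ do not depend on $N$, on the surrogate, or on the terminal conditions.

**Theorem 2.** Let $m\ge2$.

1. Among the polynomial tuples of degree at most $D$ with $g_0(0)=0$, where $D\ge2n+4$, all tuples outside a semialgebraic set of positive codimension are nondegenerate.
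2. There is an open and dense set $\mathcal G^\star\subset\mathcal G$ such that, for each $g\in\mathcal G^\star$ and all sufficiently small $h$, the conclusions of Theorem 1 hold for the Euler and the exact discretization of $g$.

The proof of Theorem 1 rests on two lemmas. We call $(\bar z_k)$ an *$\eta$-pseudo-trajectory* if $\|\bar x_{k+1}-f(\bar z_k)\|\le\eta$ at each step.

**Lemma 1.** Let $g$ satisfy (N2). There are $\rho,C_0>0$ such that the following holds for every $\rho$-discretization $f$ and every $\eta>0$. Suppose that:

- $\hat f:\mathcal Z\to\mathbb R^n$ is continuous with $\|\hat f-f\|\le\eta$;
- $\bar z_0,\dots,\bar z_{K-1},\bar x_K$ is an $\eta$-pseudo-trajectory with $\bar z_k\in\mathcal Z_{s_k}$ and $C_0K\eta\le s_k\le\rho$;
- $\|x_0-\bar x_0\|\le\eta$.

Then there are $\kappa\in[1:K]$ and a trajectory of $\hat f$ from $x_0$ such that
$$x_\kappa=\bar x_\kappa,\qquad z_k\in\mathcal Z_{s_k-C_0K\eta}\ \ (k<\kappa),\qquad h\sum_{k<\kappa}\big(\ell(z_k)-\ell(\bar z_k)\big)\le C_0K\eta. \tag{5}$$

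Lemma 1 is proved in Section IV. Near the origin, linear controllability gives a sharper statement.

**Lemma 2.** Let $f$ be $C^1$ with $f(0)=0$ and controllable linearization at $0$. There are $r>0$ and $C_1\ge1$ with the following property. Let $\eta\in[0,r]$, and let $\bar z_0,\dots,\bar z_{n-1},\bar x_n$ be an $\eta$-pseudo-trajectory with $\bar z_k\in\mathcal B_r$. Let $\|x_0-\bar x_0\|\le\eta$, and let $\hat f$ be continuous with $\|\hat f-f\|\le\eta$ on each ball $\mathcal B_{C_1\eta}(\bar z_k)$. Then some trajectory of $\hat f$ from $x_0$ satisfies $x_n=\bar x_n$ and $\|z_k-\bar z_k\|\le C_1\eta$ for $k<n$.

*Proof.* At step $k$, replace $\hat f$ by $f+(\hat f-f)\circ\Pi_k$, where $\Pi_k$ is the projection onto the $k$-th ball. Let $\Lambda$ be a right inverse of $[A^{n-1}B\mid\cdots\mid B]$, where $(A,B)$ is the linearization. Apply the inputs $\bar{\mathbf u}+\Lambda y$ from $x_0$, and let $E(y)$ and $\hat E(y)$ be the states after $n$ steps under $f$ and under the modified $\hat f$.

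For small $r$, we have $\|DE-I\|\le\frac12$ on a fixed ball around $0$. There, $\|\hat E-E\|+\|E(0)-\bar x_n\|\le c\eta$, where $c$ depends only on $n$ and a local Lipschitz constant of $f$. Hence $y\mapsto y-\hat E(y)+\bar x_n$ maps $\mathcal B_{2c\eta}$ into itself, and Brouwer's theorem gives $y$ with $\hat E(y)=\bar x_n$.

The resulting trajectory satisfies $\|z_k-\bar z_k\|\le c'\eta$, with $c'$ independent of the radius of the balls. For $C_1=\max\{c',1\}$, the projections are inactive. ∎

*Proof of Theorem 1.* Take $\rho\le1/n$ as in Lemma 1, and so small that $(\partial_xF(0),\partial_uF(0))$ is controllable by (N1). Then $K\ge n$, and Lemma 2 applies to $f$. Decrease $r\le1$ and choose $\delta_0$ such that
$$(K+1)\delta_0\le\rho,\qquad\mathcal B_{2r}\subset\mathcal Z_{(K+1)\delta_0}.$$
We require $\varepsilon\le1/(2C_1)$ and $\delta\ge\max\{C_0K,C_1\}\eta^\varepsilon$. Below, $c$ denotes constants that are independent of $N$, $\delta$, the surrogate and the terminal conditions.

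**A combined correction.** Let $(\bar z_k)$ be a $K$-step trajectory of $f$ or of $f^\varepsilon$ with $\bar z_k\in\mathcal Z_{s_k}$ and $s_k\in[\delta,(K+1)\delta]$. Let $M\ge\max_{k<n}\|\bar z_k\|$ and $\|x_0-\bar x_0\|\le\min\{\eta^\varepsilon,\varepsilon M\}$. We claim that some trajectory of $f^\varepsilon$ from $x_0$ satisfies, for some $\kappa\in[1:K]$,
$$x_\kappa=\bar x_\kappa,\qquad z_k\in\mathcal Z_{s_k-\delta}\ \ (k<\kappa),\qquad\sum_{k<\kappa}\big(\ell(z_k)-\ell(\bar z_k)\big)\le c\,\varepsilon\min\{M^2,1\}. \tag{6}$$

If $M>r$, this follows from Lemma 1 with $\eta=\eta^\varepsilon\le\varepsilon$.

If $M\le r$, set $\eta=\min\{\eta^\varepsilon,2\varepsilon M\}$. Since $C_1\eta\le M$, the balls of Lemma 2 lie in $\mathcal B_{2M}$, where the model error is at most $\eta$. Lemma 2 gives $\kappa=n$, deviations of at most $C_1\eta\le\delta$, and a cost increase of at most $cM\eta\le2c\varepsilon M^2$.

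**Recursive feasibility.** Let $(z^\star_k)$ be optimal for $\hat x$, and prolong it by $u_N^\star=\mu(x_N^\star)$. Apply (6) with
$$\bar z_k=z^\star_{k+1},\qquad s_k=(k+1)\delta,\qquad x_0=x^+,\qquad M=\max_{k\le n}\|z_k^\star\| .$$
Assumption 1 gives the required bound on $\|x^+-x_1^\star\|$. Follow the corrected trajectory up to step $\kappa$, and follow $(\bar z_k)$ afterwards. This candidate satisfies (2) and ends at $x^\star_{N+1}\in\mathbb X_{\rm f}$. This proves statement 1. By Assumption 2, it also gives
$$V_N(x^+)\le V_N(\hat x)-\ell(z_0^\star)+c\,\varepsilon\min\{M^2,1\}. \tag{7}$$

**Exponential stability.** Let $\|\hat x\|\le r/C_1$. Apply Lemma 2 with $\bar z\equiv0$ and $\eta=\|\hat x\|$, which is allowed because $\varepsilon C_1\le1$. It gives a surrogate trajectory in $\mathcal B_r$ that reaches $0$ in $n$ steps and can stay there. Hence
$$V_N(\hat x)\le c\|\hat x\|^2\qquad\text{for }\|\hat x\|\le r/C_1. \tag{8}$$
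Since $\ell(z_k^\star)\le V_N(\hat x)$ for all $k\le N$, we get $M^2\le c\|\hat x\|^2$ for these states. For all other states, $1\le(C_1/r)^2\|\hat x\|^2$. In both cases, (7) implies (4).

The function $V_N$ is bounded on $\mathbb X_N$. So (8) extends to $\mathbb X_N$, with a constant that may depend on $N$ and $V_{\rm f}$. Together with $V_N(\hat x)\ge\hat x^\top Q\hat x$ and (4), this gives exponential stability.

**Feasible set and performance.** Let $(\bar z_k)$ attain $W^\sigma_{N-K}(\hat x)$, and extend it by zeros. Apply (6) with $s_k=\sigma$ repeatedly. Start at $t_0=0$, and restart at each time $t_i$ at which the correction rejoins $(\bar x_k)$. Use $M_i=\max_{k<n}\|\bar z_{t_i+k}\|$. Stop at the first $t_i\ge N-K$, where $t_i\le N$ and the state is $0$.

After padding with zeros, we have a surrogate trajectory in $\mathcal Z_{K\delta}$ that ends at the origin, so $\hat x\in\mathbb X_N$. The times $t_i$ are distinct, so $\sum_iM_i^2\le n\sum_k\|\bar z_k\|^2$. Therefore
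$$V_N(\hat x)\le(1+c\varepsilon)W^\sigma_{N-K}(\hat x).$$
Summing (4) along the closed loop proves statement 3, once $C$ is chosen large and then $\varepsilon_0$ small. ∎

With $\delta=C\eta^\varepsilon$, both the tightening and the back-off $\sigma$ are $O(\eta^\varepsilon)$. A smaller order is impossible in general, since one step can move the state by $\eta^\varepsilon$ toward the boundary. The corrections occur only in the proof, and the controller solves a nominal problem.

Recursive feasibility follows from Lemma 1 alone. It therefore also holds under additive disturbances of norm at most $\bar w$, provided $C_0K(\eta^\varepsilon+\bar w)\le\delta\le\delta_0$.

## IV. Correction of predicted trajectories

This section proves Lemma 1. Suppose that the lemma is false. Then, for each $j\in\mathbb N$, there is a counterexample with $\rho=1/j$ and $C_0=j$. We mostly suppress the index $j$ and write $e:=K\eta$. Thus $h\to0$, $F\to F_g$ in $C^3$, $s_k\le1/j$ and $e\le j^{-2}$.

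We show that, along a subsequence, (5) holds with a constant independent of $j$, which is a contradiction. In this section, $c$ denotes constants independent of $j$.

**Step 1: The limit trajectory.** Extend $\hat f$ to $\mathbb R^n\times\mathbb U'$ as $f+(\hat f-f)\circ\Pi$, where $\Pi$ is the projection onto $\mathcal Z$. The trajectories finally constructed lie in $\mathcal Z$, so the extension does not affect them. Identify sequences with functions that are constant on the cells $[kh,(k+1)h)$, extended constantly up to time $1$. We use two facts.

- **(F1)** Two $\eta$-pseudo-trajectories with the same inputs in $\mathbb U'$, whose initial states differ by at most $\eta$, differ by at most $ce$ for $K$ steps. Indeed, $f$ is $(1+ch)$-Lipschitz in $x$.
- **(F2)** If the initial states converge and inputs in $\mathbb U'$ converge weakly-$*$, then the trajectories of $f$ converge uniformly to the corresponding solution of (1). Indeed, their linear interpolants are uniformly Lipschitz. One can pass to the limit in the integral equation because $F_g$ is affine in $u$.

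After passing to a subsequence, $\bar u^j\to u$ weakly-$*$ and $\bar x^j\to x$ uniformly on $[0,1]$, where $(x,u)$ solves (1). Since $\mathcal Z$ is closed and convex, $(x,u)\in\mathcal Z$ almost everywhere.

**Step 2: Variations in continuous time.** Let $[a,b]\subset[0,1]$, and let $T\subset(a,b)$ be measurable. Let $\Phi(t)$ be the transition matrix from time $t$ to time $b$ of the linearization along $(x,u)$. Suppose that there are distinct density points $t_1,\dots,t_n\in(a,b)$ of $T$ and a basis $d_1,\dots,d_n$ of $\mathbb R^n$ in which each vector has one of the forms
$$d_\nu=\Phi(t_\nu)g_i(x(t_\nu))\qquad\text{or}\qquad d_\nu=\Phi(t_\nu)[g_i,g_l](x(t_\nu)), \tag{9}$$
with $i,l\in[1:m]$ depending on $\nu$. We call these vectors of the first and second kind, and set $H=[d_1\mid\cdots\mid d_n]$. Step 4 provides such data.

To a vector of the first kind, associate a parameter $\alpha_\nu\in\mathbb R$ and the input $w_\nu(\tau)=\alpha_\nu e_i$, $\tau\in[0,1]$. To a vector of the second kind, associate parameters $\alpha_\nu^+,\alpha_\nu^-\in\mathbb R^{n+2}$ and the input
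$$w_\nu(\tau)=\sum_{p=1}^{n+2}\sqrt{4\pi p}\,\Big[(\alpha^+_{\nu p}+\alpha^-_{\nu p})\cos(2\pi p\tau)\,e_i+(\alpha^+_{\nu p}-\alpha^-_{\nu p})\sin(2\pi p\tau)\,e_l\Big].$$
This input has mean zero, and its components satisfy
$$\int_0^1w_{\nu,l}(\tau)\int_0^\tau w_{\nu,i}(\tau')\,d\tau'\,d\tau=\|\alpha_\nu^+\|^2-\|\alpha_\nu^-\|^2 .$$
Hence the time-one map of $\xi'=G(\xi)w_\nu$ is, for the two kinds respectively,
$$\xi\mapsto\xi+\alpha_\nu g_i(\xi)+O(\alpha_\nu^2),\qquad\xi\mapsto\xi+\big(\|\alpha_\nu^+\|^2-\|\alpha_\nu^-\|^2\big)[g_i,g_l](\xi)+O(\|\alpha\|^3).$$
Here $\alpha=(\alpha',\alpha'')$ collects the parameters of the first and of the second kind.

Extend each $w_\nu$ by zero. For small $\theta>0$, set
$$v_\alpha(t)=\mathbf 1_T(t)\,\theta^{-1}\sum_\nu w_\nu\big((t-t_\nu)/\theta\big).$$
Let $E^\theta(\alpha)$ be the state of (1) at time $b$, starting from $x(0)$ with input $u+v_\alpha$.

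Rescale time on each interval $[t_\nu,t_\nu+\theta]$ and use that $t_\nu$ is a density point. This shows that $E^\theta\to E^0$ pointwise as $\theta\to0$, where $E^0$ follows the input $u$ and inserts the above time-one maps at the times $t_\nu$. Thus
$$E^0(\alpha)=x(b)+\sum_{\rm first}\alpha_\nu d_\nu+\sum_{\rm second}\big(\|\alpha_\nu^+\|^2-\|\alpha_\nu^-\|^2\big)d_\nu+O\big(\|\alpha'\|\|\alpha\|+\|\alpha\|^3\big). \tag{10}$$
The linear maps $\alpha\mapsto v_\alpha\in L^1$ are bounded uniformly in $\theta$. By Gronwall's inequality, the maps $E^\theta$ are bounded in $C^3(\mathcal B_1)$. By the Arzelà–Ascoli theorem, they converge in $C^2$. Fix $\theta$ such that the first and second derivatives of $E^\theta-E^0$ at $0$ have norm at most $\gamma$, where $(2+\sqrt n)\gamma\|H^{-1}\|=\frac14$.

**Step 3: Exact rejoining in discrete time.** Set $k_a=\lfloor a/h\rfloor$ and $\kappa=\lfloor b/h\rfloor$. Suppose that we are also given:

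- base inputs $\tilde u^j_k\in\mathbb U$, $k<\kappa$, that converge weakly-$*$ to $u$ on $[0,b]$;
- index sets $T_j\subset[k_a:\kappa-1]$ such that the indicator of the union of their cells converges to $\mathbf 1_T$ in $L^1$.

Let $v^j_\alpha(k)$ be the mean of $v_\alpha$ over cell $k$ if $k\in T_j$, and zero otherwise. Then $\|v_\alpha^j(k)\|\le c\|\alpha\|$, and $v^j_\alpha\to v_\alpha$ in $L^1$.

Consider the trajectory of $f$ from $x_0$ with inputs $\tilde u^j+v^j_\alpha$. Let $E_j(\alpha)$ be its state at step $\kappa$, and let $J_j(\alpha)=h\sum_{k<\kappa}\ell(z_k)$. On a fixed small ball, $E_j$ and $J_j$ are bounded in $C^3$ by the discrete Gronwall inequality. By (F2), $E_j\to E^\theta$ pointwise, and hence in $C^2$.

The derivative of $(E_j,J_j)$ at $0$ takes values in $\mathbb R^{n+1}$. Its restriction to each block $\alpha_\nu^\pm\in\mathbb R^{n+2}$ therefore annihilates a unit vector $\zeta_\nu^\pm$, which depends on $j$. Define a continuous map $y\mapsto\alpha(y)$ on $\mathbb R^n$ by
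$$\alpha_\nu=y_\nu\quad\text{(first kind)},\qquad\alpha^\pm_\nu=\sqrt{\max\{\pm y_\nu,0\}}\;\zeta^\pm_\nu\quad\text{(second kind)}.$$
Then $\|\alpha'\|\le\|y\|$ and $\|\alpha''\|^2\le\sqrt n\|y\|$, and $\alpha''$ has exactly zero first-order effect on $E_j$ and $J_j$. For large $j$, Taylor's formula and (10) give
$$\|E_j(\alpha(y))-E_j(0)-Hy\|\le(2+\sqrt n)\gamma\|y\|+c\|y\|^{3/2}.$$
Hence there is $r_0>0$, independent of $j$, such that for $\|y\|\le r_0$
$$\big\|H^{-1}\big(E_j(\alpha(y))-E_j(0)\big)-y\big\|\le\tfrac12\|y\|,\qquad|J_j(\alpha(y))-J_j(0)|\le c\|y\|. \tag{11}$$

Define $\hat E_j$ like $E_j$, with $\hat f$ in place of $f$. It is continuous, and $\|\hat E_j-E_j\|\le ce$ by (F1). Set
$$\Delta_j=e+\|E_j(0)-\bar x_\kappa\| .$$
Both $E_j(0)$ and $\bar x_\kappa$ tend to $x(b)$, so $\Delta_j\to0$. By (11), the map
$$y\mapsto y-H^{-1}\big(\hat E_j(\alpha(y))-\bar x_\kappa\big)$$
sends a ball of radius $c\Delta_j$ into itself. Brouwer's theorem yields a trajectory of $\hat f$ from $x_0$ with $x_\kappa=\bar x_\kappa$ and the following properties.

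- **(P1)** Its inputs equal $\tilde u^j$ outside $T_j$. On $T_j$, they differ from $\tilde u^j$ by at most $c\sqrt{\Delta_j}$, and by at most $c\Delta_j$ if all $d_\nu$ are of the first kind.
- **(P2)** Its states converge uniformly to $x$ on $[0,b]$.
- **(P3)** Its cost satisfies $h\sum_{k<\kappa}\ell(z_k)\le J_j(0)+c\Delta_j$.

If $\tilde u^j=\bar u^j$, then (F1) gives $\Delta_j\le ce$ and $J_j(0)\le h\sum_{k<\kappa}\ell(\bar z_k)+ce$. The cost bound in (5) then follows from (P3).

**Step 4: Choice of the data.** First suppose that, for $[a,b]=[0,1]$, the vectors of the first kind with $t\in(0,1)$ span $\mathbb R^n$. By continuity, a basis can be chosen at distinct times. Take $T=(0,1)$, $T_j=[0:K-1]$ and $\tilde u^j=\bar u^j$. By (P1), (F1) and Gronwall's inequality, $\|z_k-\bar z_k\|\le ce$. This proves (5) in this case.

Otherwise, some $\lambda(1)\ne0$ annihilates all these vectors. Then $\lambda(t)=\lambda(1)\Phi(t)$ defines a singular extremal, so $(x,u)\in\operatorname{int}\mathcal Z$ almost everywhere by (N2). Choose $[a,b]\subset(0,1)$, with $a<b$, on which $x\in\operatorname{int}\mathbb S$.

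The vectors (9) with $t\in(a,b)$ span $\mathbb R^n$. Indeed, a nonzero annihilator would define a singular extremal on $[a,b]$ that annihilates all brackets, contrary to (N2). By continuity, we can choose a basis at distinct Lebesgue points $t_\nu$ of $u$ with $u(t_\nu)\in\operatorname{int}\mathbb U$. Fix $r>0$ such that $x\in\mathbb S\ominus\mathcal B_{2r}$ on $[a,b]$ and $u(t_\nu)\in\mathbb U\ominus\mathcal B_{4r}$. Each $t_\nu$ is then a density point of
$$T=\{t\in(a,b):u(t)\in\mathbb U\ominus\mathcal B_{3r}\}.$$

We set $\tilde u_k^j=\bar u_k^j$ for $k<k_a$. For the remaining base inputs there are two cases, since $\bar u^j$ may chatter on the boundary of $\mathbb U$ even though its weak limit is interior.

*Case A: a subsequence of $\bar u^j$ converges to $u$ strongly in $L^2(a,b)$.* Pass to this subsequence and take $\tilde u^j=\bar u^j$.

*Case B: no subsequence does.* Since $R$ is positive definite and $\bar u^j\to u$ weakly,
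$$\liminf_j\int_a^b\ell(\bar x^j,\bar u^j)\,dt>\int_a^b\ell(x,u)\,dt. \tag{12}$$
For $k\ge k_a$, let $\tilde u^j_k$ be $(1-j^{-1/2})$ times the mean of $u$ over cell $k$. The set $\mathbb U$ is a convex neighborhood of $0$, so $\tilde u^j_k\in\mathbb U\ominus\mathcal B_{1/j}$ for large $j$.

In both cases, $\tilde u_k^j\in\mathbb U\ominus\mathcal B_{s_k}$ and $\tilde u^j\to u$ strongly in $L^2(a,b)$. Let $T_j$ consist of those $k\in[k_a:\kappa-1]$ for which more than half of cell $k$ lies in $T$ and $\tilde u^j_k\in\mathbb U\ominus\mathcal B_{2r}$. The cells that satisfy the first condition approximate $T$ in measure. Those among them that violate the second have total length at most twice the measure of $\{t\in(a,b):\|\tilde u^j-u\|>r\}$, which tends to zero. So Step 3 applies.

We check the margins for large $j$.

- For $k<k_a$, the inputs are unchanged, and the states move by at most $ce$ by (F1).
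- For $k\in[k_a:\kappa-1]$, the states lie in $\mathbb S\ominus\mathcal B_r$ by (P2). By (P1), each input either equals $\tilde u_k^j$ or lies in $\mathbb U\ominus\mathcal B_r$. Since $r\ge s_k$, these steps lose no margin.

In Case A, the cost bound was shown in Step 3. In Case B, (P3) and (12) show that the cost difference in (5) is negative for large $j$. Thus (5) holds with a constant independent of $j$, which is the desired contradiction. ∎

## V. Genericity for multi-input systems

This section proves Theorem 2. We use the following standard facts [17]. Projections of semialgebraic sets are semialgebraic and do not have larger dimension. The dimension of a semialgebraic set is at most that of its projection plus the largest dimension of a fiber. Every semialgebraic set is a finite union of smooth semialgebraic manifolds. Semialgebraic selections exist and are smooth on a dense open set.

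The first lemma reduces measurable controls to smooth ones.

**Lemma 3.** Let $X$ be polynomial and $\Gamma$ semialgebraic. Suppose that an absolutely continuous solution of $\dot\xi=X(\xi,u)$, with $u$ measurable, satisfies $(\xi,u)\in\Gamma$ on a set of times of positive measure. Then some $C^\infty$ solution $(\xi,u)$ stays in $\Gamma$ on an open interval.

*Proof.* Call a semialgebraic subset of $\Gamma$ *visited* if the given solution lies in it for a set of times of positive measure. Choose a visited set $\Gamma'$ whose projection $\mathcal M$ to the $\xi$-space has minimal dimension. After partitioning $\mathcal M$, we may assume that it is a smooth manifold.

Almost every visiting time is an accumulation point of visiting times at which $\dot\xi=X(\xi,u)$ holds. At such a time, $X(\xi,u)\in T_\xi\mathcal M$. Hence the semialgebraic set
$$\Gamma''=\{(\xi,u)\in\Gamma':X(\xi,u)\in T_\xi\mathcal M\}$$
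is visited. By minimality, its projection has the dimension of $\mathcal M$. So, on a nonempty open subset of $\mathcal M$, there is a smooth map $u(\xi)$ with $(\xi,u(\xi))\in\Gamma''$. Any integral curve of the tangent field $X(\xi,u(\xi))$ has the required property. ∎

*Proof of Theorem 2.* Let $\mathcal P$ be the space of polynomial tuples in statement 1, and set $k=2n+3$. Since $D\ge k+1$, the $k$-jet of $g\in\mathcal P$ at any point other than $0$ can be prescribed freely.

Call a subset of $\mathcal P$ *negligible* if it lies in a semialgebraic set of positive codimension. We repeatedly use the following count. Suppose that a semialgebraic relation between $g$ and $p$ parameters confines $g$, for each parameter value, to a set of codimension greater than $p$. Then the tuples that satisfy the relation for some parameter value form a negligible set.

Outside a negligible set, (N1) holds and $\operatorname{rank}G(0)=\min\{m,n\}$. We may also assume that $g_1$ and $g_2$ have no common zero, since a common zero imposes $2n$ conditions with $n$ parameters.

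Let $g$ have these properties and violate (N2). Let $q$ be a fixed nonzero polynomial that vanishes on $\partial\mathcal Z$. Lemma 3, applied with $\xi=(x,\lambda)$, gives a smooth solution of (3) with $\lambda\neq0$ along which
$$\text{(a)}\quad q(x,u)\equiv0\qquad\text{or}\qquad\text{(b)}\quad\lambda[g_1,g_2](x)\equiv0 .$$
In case (a), consider $q$ and its finitely many nonzero partial derivatives of all orders. Replace $q$ by one of least degree that vanishes along the solution. After shrinking the interval, $\nabla q\ne0$ along the solution.

**Nonconstant $x$.** Shrink the interval so that $x\ne0$ and, after relabeling coordinates, $\dot x_1\ne0$. Shift time so that the interval contains $0$. As parameters, take the Taylor polynomials at $0$ of $x$ and $\lambda$ of degree $k$, and that of $u$ of degree $k-1$.

By (3), $\frac{d}{dt}(\lambda\dot x)=\lambda G\dot u=0$. So $\lambda\dot x$ is constant modulo $t^k$, which imposes $k-1$ independent linear conditions on $\lambda$. The parameter set therefore has dimension at most
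$$2n(k+1)+mk-(k-1)=(2n+m-1)k+2n+1. \tag{13}$$

Fix the parameters. For $i\in[0:m]$ and $l\in[2:n]$, define
$$a_i=g_i\circ x,\qquad b_{il}=(\partial_lg_i)\circ x\qquad\text{modulo }t^k .$$
The linear map $g\mapsto(a_i,b_{il})$ is onto. Indeed, $(t,y)\mapsto x(t)+\sum_{l\ge2}y_le_l$ is a local coordinate system, in which these quantities consist of distinct Taylor coefficients of order at most $k$.

Equations (3) imply, modulo $t^k$,
$$\lambda a_i=0\ \ (i\ge1),\qquad a_0=\dot x-\sum_{i\ge1}u_ia_i,\qquad\lambda b_{0l}=-\dot\lambda_l-\sum_{i\ge1}u_i\lambda b_{il}. \tag{14}$$
Since $\lambda(0)\neq0$, these are $mk+nk+(n-1)k=(2n+m-1)k$ independent conditions. They leave the $b_{il}$ with $i\ge1$ free. By (13), it suffices to gain $2n+2=k-1$ further conditions.

In case (a), the identity $q(x,u)=0$ modulo $t^k$ lowers the dimension of the parameter set by $k$, because $\nabla q\ne0$.

In case (b), suppose first that $g_1$ or $g_2$, say $g_1$, is not parallel to $\dot x$ at some time. Take that time as $t=0$. Write $a_1=\beta_1\dot x+\sum_{l\ge2}\beta_le_l$, where $\beta_l(0)\ne0$ for some $l\ge2$. Along the curve,
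$$Dg_2\,g_1=\beta_1\dot a_2+\sum_{l\ge2}\beta_lb_{2l}\qquad\text{modulo }t^{k-1}.$$
Similarly, $Dg_1\,g_2$ is determined modulo $t^{k-1}$ by $a_1$, $a_2$ and the $b_{1l}$. For given $a_i$ and $b_{1l}$, identity (b) thus imposes $k-1$ independent linear conditions on the $b_{2l}$, as required.

If instead $g_1$ and $g_2$ are parallel to $\dot x$ throughout, parametrize the curve by $x_1$. Its $k$-jet then has $1+(n-1)(k+1)$ parameters. Tangency of both fields modulo $t^k$ imposes $2(n-1)k$ conditions, which is more.

**Constant $x\equiv x_0$.** Here $F_g(x_0,u(t))=0$. If $x_0=0$, then $\lambda G(0)=0$ forces $m<n$. Then $G(0)$ is injective, so $u\equiv0$, and (3) contradicts (N1). Hence $x_0\ne0$, and the 1-jet of $g$ at $x_0$ is free.

Identity (a) removes one dimension from $(x_0,u(0))$. Identity (b) imposes at least one linear condition on $(Dg_1,Dg_2)(x_0)$, because $(g_1,g_2)(x_0)\ne0$. The conditions listed below can be solved for the values $g_i(x_0)$ and for $Dg_0(x_0)$, so they are independent of this one. It therefore suffices to list at least as many conditions as parameters.

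Set $A=\partial_xF_g(x_0,u(0))$, $r=\operatorname{rank}G(x_0)\le n-1$ and $w=m-r$.

- *If $w=0$,* then $u$ is constant. Let $\Lambda$ be the span of the vectors $\lambda(t)$, of dimension $\nu\ge1$. The parameters $(x_0,u,\Lambda)$ have dimension $n+m+\nu(n-\nu)$. The relations $F_g=0$, $\Lambda G=0$ and $\Lambda A\subset\Lambda$ impose $n+\nu m+\nu(n-\nu)$ conditions.
- *If $w\ge1$,* take as parameters $x_0$, $u(0)$, the line through $\lambda(0)$, and $\ker G(x_0)$. They have dimension $n+m+(n-1)+wr$. Prescribing the kernel imposes $nw$ conditions. The relations $\lambda G=0$, $F_g=0$ and $\lambda AG=-\dot\lambda G=0$ at $t=0$ impose $r+n+r$ more. The number of conditions minus the number of parameters is $(w-1)(n-r-1)\ge0$.

There are finitely many cases, so statement 1 follows.

**Openness and density.** Let $g\in\mathcal G$, and let $\chi$ be a compactly supported smooth function that equals $1$ near $\mathbb S$. By statement 1, $g$ can be approximated in $C^4$ on the support of $\chi$ by nondegenerate polynomial tuples $p$. Nondegeneracy depends only on the vector fields near $\mathbb S$. Hence $g+\chi(p-g)$ is nondegenerate, and nondegenerate tuples are dense.

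By the observation after Definition 1, each nondegenerate tuple has an open neighborhood whose sufficiently fast Euler and exact discretizations are covered by Theorem 1. Let $\mathcal G^\star$ be the union of these neighborhoods. ∎

## VI. Kernel Extended Dynamic Mode Decomposition

Euler discretizations of (1) are control affine, so the physics-informed kEDMD of [1, Sec. IV] applies to them. We work under the hypotheses of [1, Thm. 2], which restates [2, Prop. 2]:

- The domain $\Omega\supset\mathbb S$ is bounded, has Lipschitz boundary, and satisfies the standing assumptions of [1, Sec. IV].
- The kernel is a Wendland kernel of smoothness degree $p\ge1$, and $f$ has $\lceil(n+1)/2+p\rceil$ bounded continuous derivatives.
- Noise-free data are collected in clusters of radius $r_{\mathcal X}$ around $d$ points, which include the origin and have fill distance $h_{\mathcal X}$. The inputs in each cluster affinely span $\mathbb R^m$.

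For small $h_{\mathcal X}$ and $r_{\mathcal X}$, that theorem provides a continuous surrogate with
$$\|f(z)-f^\varepsilon(z)\|\le\big(C'h_{\mathcal X}^{p-1/2}+C''r_{\mathcal X}\big)\|z\|. \tag{15}$$
Here $C'$ is independent of the data, while $C''$ depends on the cluster points and the sampled inputs.

**Corollary 1.** Let $f$ be an Euler discretization covered by Theorem 1 that satisfies these hypotheses. For small $\sigma>0$, there is a kEDMD surrogate built from
$$d=O\big(\sigma^{-n/(p-1/2)}\big)$$
sufficiently narrow clusters with the following property. For every $N\ge K$, Algorithm 1 with $\delta=\sigma/(K+1)$ and $\mathbb X_{\rm f}=\{0\}$ satisfies the constraints and converges exponentially to the origin from every state with $W^\sigma_{N-K}<\infty$.

*Proof.* Choose cluster points with $h_{\mathcal X}=O(d^{-1/n})$, fix the sampled inputs, and choose $r_{\mathcal X}$ with $C''r_{\mathcal X}\le h_{\mathcal X}^{p-1/2}$. Since $\mathcal Z$ is compact, (15) gives Assumption 1 with $\eta^\varepsilon=\varepsilon=O(d^{-(p-1/2)/n})$. The stated $d$ ensures $C\eta^\varepsilon\le\delta$ and $\varepsilon\le\varepsilon_0$. ∎

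One data set thus serves all horizons $N\ge K$. By comparison, the tightened sets of [1] are nonempty only if $\eta^\varepsilon=O(\bar L^{-N})$ when $\bar L>1$.

## VII. Examples

Condition (N2) holds trivially when there are no singular extremals, whatever the number of inputs. For the van der Pol oscillator of [1], $\lambda G=0$ gives $\lambda_2=0$, and then $\lambda_1=-\dot\lambda_2=0$. Since (N1) also holds, Theorem 1 covers its sufficiently fast discretizations. The next two examples have singular extremals.

### A. Two inputs without incremental stabilizability

Let $\mathbb S=[-2,2]^3$ and $\mathbb U=[-1,1]^2$, and consider
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_3+x_1^2+x_2^2-2x_2+x_1u_2. \tag{16}$$

**Theorem 3.** There is $\rho>0$ such that every $\rho$-discretization $f$ of (16) satisfies the conclusions of Theorem 1 and has an equilibrium $z^\circ\in\operatorname{int}\mathcal Z$ with the following properties.

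1. There are states $x_0$ arbitrarily close to $x^\circ$ from which no trajectory satisfies $\sup_k\|z_k-z^\circ\|\le L\|x_0-x^\circ\|$, for any given $L$. In particular, $f$ is not incrementally stabilizable in the sense of [8, Assumption 2].
2. There is $c>0$ such that, for each small $\eta>0$, there is a vector $w$ with $\|w\|=\eta$ for which every trajectory of $x^+=f(z)+w$ from $x^\circ$ leaves $\mathcal B_{c\sqrt\eta}(z^\circ)$.

*Proof.* **Nondegeneracy.** The linearization at the origin has $\dot x_3=x_3-2x_2$ and is controllable. Along a singular extremal, $\lambda=\lambda_3(0,-x_1,1)$, so $\lambda[g_1,g_2]=\lambda_3\ne0$. Differentiating $\lambda G=0$ gives
$$u_1=x_1+2(x_2-1),\qquad u_2=-2x_1 .$$
Hence $\xi=(x_1,x_2-1)$ solves a linear equation with eigenvalues $(1\pm\mathrm i\sqrt{15})/2$, and $(x,u)$ is analytic in $t$.

If $(x,u)$ were on $\partial\mathcal Z$ for a set of times of positive measure, one coordinate would be constant at its bound. For $x_1$, $x_2$, $u_1$ or $u_2$, a linear function of $\xi$ would then be a nonzero constant. For $x_3\equiv\pm2$, we would have $\xi_2^2-\xi_1^2\equiv1\mp2$. Both are impossible, because $\xi$ is $e^{t/2}$ times a periodic function. So (16) is nondegenerate.

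**The equilibrium.** Consider the eight equations
$$F=0,\qquad\lambda\,\partial_uF=0,\qquad\lambda\,\partial_xF=a\lambda$$
in the unknowns $x$, $u$, $a$ and $\lambda=(\lambda_1,\lambda_2,1)$. For (16), they have the solution $x=(0,1,1)$, $u=0$, $\lambda=(0,0,1)$, $a=1$. The linearized equations successively force the variations of $u$, $x_3$, $\lambda_1$, $x_1$, $\lambda_2$, $x_2$ and $a$ to vanish. The solution is therefore regular, and it persists with $a>0$ for small $\rho$.

Denote the resulting equilibrium by $z^\circ$. Set $y=\lambda(x-x^\circ)$ and $w=\eta\lambda^\top/\|\lambda\|$. Near $z^\circ$, the system $x^+=f(z)+w$ satisfies
$$y^+\ge(1+ha)y+\eta-c'\|z-z^\circ\|^2 .$$
For statement 1, take $\eta=0$ and $x_0=x^\circ+s\lambda^\top/\|\lambda\|$, so that $y_0\ge s$. If $\|z_k-z^\circ\|\le Ls$ for all $k$ and $c'L^2s<ha$, then $y_k\to\infty$, a contradiction.

For statement 2, choose $c$ with $c'c^2\le\frac12$. A trajectory that stays in the ball has $y_0=0$ and $y_{k+1}\ge(1+ha)y_k+\eta/2$. Again $y_k\to\infty$, a contradiction. ∎

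For these systems, a tube that is valid around all nominal trajectories has width at least $c\sqrt\eta$. Nevertheless, a tightening of order $\eta$ suffices.

### B. Failure with one input

**Theorem 4.** Let $n=2$, $m=1$, $\mathbb S=[-2,2]^2$ and $\mathbb U=[-1,1]$. There are a nonempty open set $\mathcal N\subset\mathcal G$ and $h_0>0$ with the following property. Let $f$ be the exact discretization of some $g\in\mathcal N$ with $h\le h_0$, and let $r>0$. Then there is $c>0$ such that, for all small $\eta>0$, there are a surrogate satisfying Assumption 1 with $\varepsilon\le c\eta$ and a state $\hat x$ for which:

1. some surrogate trajectory from $\hat x$ stays in $\mathcal Z_{1/2}$ and has $x_k\in\mathcal B_r$ for all $k\ge c\log(1/\eta)$;
2. every plant trajectory from $\hat x$ with inputs in $\mathbb U$ leaves $\mathbb S$.

*Proof.* Let $\mathcal N$ be a small neighborhood of
$$\dot x_1=x_1(x_1-1)+x_2^2,\qquad\dot x_2=u .$$
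For $g\in\mathcal N$, assign the coordinates $(y,w)\in[-4,4]^2$ to the point reached from $(y,0)$ by the flow of $g_1$ after time $w$. This change of coordinates fixes the origin and is $C^2$-close to the identity. It gives
$$\dot y=a(y,w),\qquad\dot w=b(y,w)+u,$$
where $(a,b)$ vanishes at $0$ and is $C^1$-close to $(y(y-1)+w^2,0)$.

**The plant.** The function $a_*(y)=\min_{|w|\le4}a(y,w)$ increases with slope at least $\frac14$ on $[\frac34,4]$. It has a zero $y^*$ near $1$, with a minimizer $w^*$ near $0$. For $y>y^*$, we have $\dot y\ge(y-y^*)/4$ whatever the input.

For small $h$, a trajectory whose samples stay in $\mathbb S$ remains in the coordinate box between samples. From a state with $y>y^*$, this would force $y\to\infty$. Hence every plant trajectory from such a state leaves $\mathbb S$.

**The surrogate.** Set $\omega=w^*/y^*$. For $y\in[-\frac14,\frac54]$, the implicit function theorem gives a unique small input $u(y)$ that keeps the successor of $(y,\omega y)$ on the line $w=\omega y$. Let $y^+=T(y)$ be the induced map. Then $(T(y)-y)/h$ is $C^1$-close to $y(y-1)$.

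The points $0$ and $(y^*,w^*)$ are equilibria for small inputs, so $T$ fixes $0$ and $y^*$. Moreover, $0<T'\le2$, $T'(0)<1<T'(y^*)$, and $T(y)<y$ on $(0,y^*)$.

Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $y\le\frac14$ and equal to $1$ for $y\ge\frac12$. Define the surrogate by subtracting $\eta\varphi(y)(1,\omega)$ from the successor in these coordinates. Its error is $O(\eta)$ and vanishes near the origin, so Assumption 1 holds with $\varepsilon=O(\eta)$.

Let $\hat x$ be the point on the line with $y_0=y^*+\eta/4$. Statement 2 holds because $y_0>y^*$. Under the input $u(y)$, the surrogate stays on the line and obeys $y^+=T(y)-\eta\varphi(y)$. Hence $y_1\le y^*-\eta/2$ and, for small $\eta$,
$$0\le y_k\le T^{k-1}(y^*-\eta/2)\qquad\forall k\ge1 .$$
The right-hand side leaves a fixed neighborhood of the repelling point $y^*$ within $O(\log(1/\eta))$ steps, and then decreases to $0$. All states lie near $[0,1]\times\{0\}$ and all inputs are small. This proves statement 1. ∎

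Suppose that the terminal set contains $\mathcal B_r$, that no tightening exceeds $\frac12$, and that $N\ge c\log(1/\eta)$. By Theorem 4, the MPC problem is then feasible at a state from which no controller can satisfy the constraints. The restriction $m\ge2$ in Theorem 2 therefore cannot be dropped.

## VIII. Conclusion

For an open and dense set of sufficiently fast sampled control-affine systems with at least two inputs, subject to compact convex semialgebraic constraints, data-driven MPC needs only a tightening of the order of the model error, uniformly in the horizon. Recursive feasibility, exponential stability and near-optimal performance then follow from small uniform and proportional error bounds, without incremental stabilizability. With one input, the corresponding statement is false.

Two limitations remain. First, the admissible sampling period and the constants come from a compactness argument, and we give no procedure to compute them. Second, genericity refers to the class of all control-affine systems. Systems whose input fields commute, as in many mechanical models, satisfy (N2) only if they have no singular extremals.
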